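# The Gaussian CEO Problem with Privacy Constraints: The High-SNR Region and the Suboptimality of Gaussian Test Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the rate-distortion-leakage region of the scalar Gaussian Chief Executive Officer (CEO) problem, under quadratic or log-loss distortion, when an eavesdropper has Gaussian side information and reads one link at a time. The known inner bound uses layered Berger–Tung coding, and finding a matching outer bound has been posed as an open problem. For any fixed number of agents and any fixed signal-to-noise ratio (SNR) at the eavesdropper, we determine the region up to a gap that vanishes, uniformly in the distortion, as all the agents' SNRs grow. The region is attained by adding a dirty-paper stage to Berger–Tung coding. For two agents, the layered inner bound keeps a nonvanishing gap to this region, whatever auxiliary random variables are used. We then consider two agents with arbitrary finite SNRs and a privacy constraint on one link. We prove that Gaussian auxiliary random variables are optimal if and only if the eavesdropper's SNR, assumed positive, is at least that of the agent on the other link.

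**Index Terms**—Dirty-paper coding, eavesdropper, Gaussian test channels, privacy leakage, the CEO problem.

## I. Introduction

In the CEO problem of Berger, Zhang, and Viswanathan [1], several agents see noisy versions of a hidden source and describe them separately to a decoder, which estimates the source. When the agents are wireless sensors, an eavesdropper (Eve) may intercept one description and combine it with a measurement of her own. The designer must then balance the compression rates, the distortion, and the information that each link gives to Eve.

### A. Related Works

Without privacy constraints, the rate region is known for Gaussian sources under quadratic distortion [2], [3] and for discrete sources under log-loss distortion [4].

Villard and Piantanida [5] bounded the region of a one-helper problem in which Eve has side information (SI). Naghibi, Salimi, and Skoglund [6] extended their layered scheme to the CEO problem with two agents. For the quadratic Gaussian case, they found the exact region when Eve has no SI and an inner bound when she does. Yachongka, Yagi, and Ochiai [7] found the log-loss region without SI. With SI, they gave inner and outer bounds that differ by the mutual information between the agents' first coding layers. They listed the problem with SI as open for both distortion measures, and for the quadratic case proposed to look for an outer bound matching the inner bound of [6].

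Several of our tools come from other problems. The auxiliary variables in our coding scheme are Costa's dirty-paper variables [8]. With two layers, they have the conditional independence that appears in Ozarow's solution of the multiple description problem [9]. The fact that a gain from identical observations can survive small observation noise is due to Wagner, Kelly, and Altuğ [10]. Shirani and Pradhan [11] realized such gains by running one fixed-length quantizer at several encoders; see also [12], [13]. Non-Gaussian perturbations were used to beat Gaussian channel inputs by Abbe and Zheng [14] and by Liu [15].

### B. Motivations

In the layered scheme, an agent can describe its observation in two ways. It can send a codeword that is correlated with Eve's SI, so that part of the message is not new to her. Such codewords are correlated across agents, so the common part is leaked on several links. Alternatively, it can send a bin index, which avoids the repetition but gains nothing from what Eve already knows. The inner bound can be tight only if this conflict is unavoidable.

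We show that it can be avoided. At high SNR, dirty-paper coding removes it. At finite SNR, the fine structure of the observations gives the agents a small amount of common randomness, which reduces the correlation between their descriptions.

### C. Main Contributions

All results concern scalar Gaussian sources with SI at Eve, and hold for both distortion measures.

- For any fixed number of agents and any fixed SNR at Eve, we characterize the region up to a gap that vanishes as the smallest SNR of the agents grows (Theorem 1). The convergence is uniform over all distortions, including those at the noise floor. At fixed distortion, the limit is given by a cut-set formula (Corollary 1).
- For two agents, the layered inner bound does not converge to this region. This remains true with arbitrary auxiliary random variables and any fixed number of letters (Theorem 2).
- For two agents with finite SNRs and one constrained link, we find the exact condition under which Gaussian auxiliary random variables are optimal (Theorem 3). It follows that the Gaussian inner bound has no matching outer bound whenever Eve's SI is noisier than the observation of at least one agent (Corollary 2).

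Logarithms are natural. We write $\mathcal M=[1:m]$. For $\mathcal B\subseteq\mathcal M$, we write $\mathcal B^c=\mathcal M\setminus\mathcal B$, $J_{\mathcal B}=(J_k:k\in\mathcal B)$, and $x(\mathcal B)=\sum_{k\in\mathcal B}x_k$. Also, $T^i=(T_1,\dots,T_i)$.

Section II formulates the problem. Sections III and IV state the results for high and finite SNR, and Section V concludes. The proofs are in the appendices.

## II. System Model and Problem Formulation

### A. System Model

The source, the observations of the $m$ agents, and Eve's SI are i.i.d. copies of

$$X\sim\mathcal N(0,1),\qquad Y_k=X+N_k\ \ (k\in\mathcal M),\qquad Z=X+N_Z. \tag{1}$$

The noises are centered Gaussian and independent of $X$ and of each other. Their variances are $1/s_k$ and $1/s$, where the SNRs satisfy $0<s_k,s<\infty$. Agent $k$ sends a function $J_k\in\mathcal J_k$ of $Y_k^n$, and the decoder computes $\hat X^n$ from $J_{\mathcal M}$.

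The per-letter distortion is either quadratic, $(x-\hat x)^2$, or log-loss, $-\log\hat x(x)$ with $\hat x$ a probability density. Its average over the block is denoted by $d^{(n)}$.

### B. Problem Formulation

**Definition 1.** A tuple $P=(R_1,\dots,R_m,L_1,\dots,L_m,D)$ is achievable if, for every $\delta>0$ and all large $n$, some code satisfies

$$\log|\mathcal J_k|\le n(R_k+\delta),\quad I(X^n;J_k|Z^n)\le n(L_k+\delta),\quad \mathbb E\,d^{(n)}\le D+\delta \tag{2}$$

for all $k$. The region $\mathcal R$ is the set of achievable tuples. It is closed and convex.

Put $\rho(D)=\frac12\log\frac1D$ for quadratic distortion and $\rho(D)=\frac12\log(2\pi e)-D$ for log-loss distortion. In both cases $\rho$ is convex and decreasing, and a code with distortion at most $D$ satisfies

$$I(X^n;J_{\mathcal M})\ge n\rho(D). \tag{3}$$

Conversely, a code with mean squared error (MSE) at most $e^{-2\rho(D)}$ attains distortion $D$. For log-loss, the decoder outputs a Gaussian density with that variance, centered at its estimate. Our converse proofs use only (3), and our achievability proofs bound the MSE, so they cover both measures.

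**Definition 2.** The tuple $P^\varepsilon$ is obtained from $P$ by increasing every $R_k$ and $L_k$ by $\varepsilon$ and decreasing $\rho(D)$ by $\varepsilon$.

We use the functions

$$g(u)=\tfrac12\log(1+u),\quad \ell(u)=g(u+s)-g(s),\quad r_k(u)=-\tfrac12\log(1-u/s_k), \tag{4}$$

$$\varphi(x)=\tfrac12\log\frac{1+s}{1+se^{-2x}},\qquad f(x)=\tfrac12\log\big((1+s)e^{2x}-s\big). \tag{5}$$

If $U$ is $Y_k$ plus Gaussian noise and observes $X$ with SNR $u$, the quantities in (4) are $I(X;U)$, $I(X;U|Z)$, and $I(Y_k;U|X)$. We have $\varphi(g(u))=g(u)-\ell(u)$ and $f(\ell(u))=g(u)$, so $f$ is the inverse of $x\mapsto x-\varphi(x)$. On $[0,\infty)$, the function $\varphi$ is bounded and strictly concave, with $\varphi(0)=0$ and $0<\varphi'<1$.

### C. Relation to Previous Works

Let $m=2$, and consider auxiliary random variables generated by $\prod_kP_{U_k|Y_k}P_{V_k|U_k}$. The eight rate constraints in the inner bound of [6, Theorem 1] and [7, Theorem 2] can be written as

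$$R(\mathcal A)+L(\mathcal B)\ge\sum_{k\in\mathcal A}I(Y_k;U_k|X)+\sum_{k\in\mathcal B}I(X;V_k|Z)+I(X;U_1,U_2|V_{\mathcal B},U_{\mathcal C}), \tag{6}$$

where $(\mathcal A,\mathcal B,\mathcal C)$ ranges over the partitions of $\{1,2\}$ into three possibly empty sets.

Let $\mathcal R_{\rm in}$ be the closed convex hull of the tuples that satisfy (6) and whose distortion is attained by a function of $(U_1,U_2)$. Let $\mathcal R^{(b)}_{\rm in}$ be the same bound applied to blocks of $b$ letters and normalized by $b$.

Let $\mathcal R_{\rm G}$ be $\mathcal R_{\rm in}$ restricted to jointly Gaussian auxiliary variables, the choice underlying [6, Theorem 4]. If $V_k$ and $U_k$ have SNRs $0\le q_k\le p_k<s_k$, the constraints become $\rho(D)\le g(p_1+p_2)$ and

$$R(\mathcal A)+L(\mathcal B)\ge\sum_{k\in\mathcal A}r_k(p_k)+\sum_{k\in\mathcal B}\ell(q_k)+g(p_1+p_2)-g\big(q(\mathcal B)+p(\mathcal C)\big). \tag{7}$$

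We need the following version of [6, Theorem 1] for continuous alphabets. It is proved in Appendix A for completeness.

**Proposition 1.** Let the auxiliary variables be real-valued, and suppose that for each $k$ either $V_k=U_k$ or $I(U_k;Y_k,V_k)<\infty$. Every tuple satisfying (6) and $\operatorname{mmse}(X|U_1,U_2)\le e^{-2\rho(D)}$ is achievable. In particular, $\mathcal R_{\rm G}\subseteq\mathcal R$.

## III. Statement of Results for High SNR

### A. Asymptotically Tight Bound

**Definition 3.** The region $\mathcal R_{\rm DP}$ consists of the tuples for which there are $p_k\in[0,s_k)$ and $x_k,y_k,z_k\ge0$ such that

$$R_k\ge r_k(p_k)+x_k+y_k,\qquad L_k\ge x_k+y_k-z_k\qquad(k\in\mathcal M), \tag{8}$$

$$z(\mathcal B)\le\varphi(x(\mathcal B))\qquad(\mathcal B\subseteq\mathcal M), \tag{9}$$

$$x(\mathcal M)+y(\mathcal M)\ge\rho(D), \tag{10}$$

$$y(\mathcal C^c)+g(p(\mathcal C))\ge\rho(D)\qquad(\emptyset\ne\mathcal C\subseteq\mathcal M). \tag{11}$$

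Here $x_k$ is the coarse information sent by agent $k$, and $z_k$ is the part of it that Eve already knows. The quantity $y_k$ is the fine information, all of which leaks.

**Theorem 1.** Fix $m\ge1$, $s>0$, and $\varepsilon>0$. There is $\bar s=\bar s(m,s,\varepsilon)$ such that, whenever $\min_ks_k\ge\bar s$, every tuple $P$ satisfies

$$P\in\mathcal R\ \Rightarrow\ P^\varepsilon\in\mathcal R_{\rm DP},\qquad\qquad P\in\mathcal R_{\rm DP}\ \Rightarrow\ P^\varepsilon\in\mathcal R.$$

*Proof.* See Appendix C. The converse separates coarse from fine information by an auxiliary observation that is much better than Eve's and much worse than the agents'. The achievability part sends the coarse information by Proposition 2 below and the fine information by Berger–Tung coding. ∎

At a fixed distortion, the parameters can be eliminated.

**Corollary 1.** For all SNRs, every achievable tuple satisfies

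$$\rho(D)\le R(\mathcal B^c)+f(L(\mathcal B))\qquad(\mathcal B\subseteq\mathcal M). \tag{12}$$

Conversely, fix $s$, $\varepsilon>0$, and a tuple $P$ with nonnegative $R_k,L_k$ that satisfies (12). Then $P^\varepsilon\in\mathcal R$ once $\min_ks_k$ is large enough.

The main coding step is a successive refinement code for the noiseless source in which each layer leaks little even when Eve sees it without the preceding layers.

**Proposition 2.** Let $u\ge0$, and let $R'_k,L'_k\ge0$ satisfy (12) with $g(u)$ in place of $\rho(D)$. For every $\delta>0$, there are a block length $b$, finite-valued functions $T_1,\dots,T_K$ of $X^b$, and a partition $\mathcal I_1,\dots,\mathcal I_m$ of $[1:K]$ such that

$$\sum_{i\in\mathcal I_k}H(T_i|T^{i-1})\le b(R'_k+\delta),\qquad \sum_{i\in\mathcal I_k}H(T_i|Z^b)\le b(L'_k+\delta), \tag{13}$$

and $X^b$ can be estimated from $T^K$ with per-letter MSE at most $e^{2\delta}/(1+u)$.

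*Proof.* See Appendix B. ∎

### B. Comparison With the Layered Inner Bound

For $m=2$ and $0<q<p$, consider

$$P_*=\big(g(q),\ g(p)-g(q),\ \ell(q),\ \ell(p)-\ell(q),\ D\big),\qquad\rho(D)=g(p). \tag{14}$$

This tuple satisfies (12), because $f$ is concave and $f(0)=0$. For example, $s=1$, $q=3$, and $p=15$ give $(R_1,R_2,L_1,L_2)\approx(1,1,0.661,0.883)$ bits. Sending the refinement as an ordinary bin index would give $L_2=1$ bit.

**Theorem 2.** Let $m=2$, and fix $s>0$, $0<q<p$, and $b\ge1$. There is $\varepsilon>0$ such that $P_*^\varepsilon\notin\mathcal R^{(b)}_{\rm in}$ for all $s_1,s_2$.

*Proof.* See Appendix D. ∎

By Corollary 1, $P_*^{\varepsilon/2}$ is achievable at high SNR. Hence no choice of auxiliary variables closes the gap.

## IV. Statement of Results for Finite SNR

Let $m=2$. Denote by $\mathcal R^{[1]}$ and $\mathcal R^{[1]}_{\rm G}$ the closures of the projections of $\mathcal R$ and $\mathcal R_{\rm G}$ onto $(R_1,R_2,L_1,D)$. They describe the problem in which only link 1 has a privacy constraint.

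**Theorem 3.** For all $0<s,s_1,s_2<\infty$,

$$\mathcal R^{[1]}=\mathcal R^{[1]}_{\rm G}\quad\text{if and only if}\quad s\ge s_2.$$

*Proof.* See Appendix E. Sufficiency is a short consequence of Courtade's entropy power inequality [16], and the main part is necessity. If $s<s_2$, some boundary point of $\mathcal R_{\rm G}$ uses two distinct layers at agent 1 and becomes better when $I(V_1;U_2)$ decreases. We make the noises of the test channels for $V_1$ and $U_2$ depend on rapidly oscillating functions of their inputs. The oscillation at agent 1 is far more visible from $Y_2$ than from its compressed version $U_2$. Agent 2 can therefore use it to reduce the correlation between $V_1$ and $U_2$, while the oscillation itself adds much less dependence than is removed. ∎

Exchanging the agents gives a consequence for the model of [6], [7], where both links are constrained.

**Corollary 2.** If $m=2$ and $0<s<\max\{s_1,s_2\}$, then $\mathcal R_{\rm G}\subsetneq\mathcal R$.

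## V. Conclusions and Open Problems

We have characterized the Gaussian rate-distortion-leakage region with SI at Eve, up to a gap that vanishes as the agents' SNRs grow while Eve's stays fixed. For two agents and one constrained link, we have also found when Gaussian test channels are optimal. Three questions are not answered here.

- The exact region at finite SNR is not determined when Eve is weaker than an agent. The improvement in Theorem 3 is strict, but our construction may give only a very small one.
- Theorem 1 gives no rate of convergence, and $\bar s$ depends on $m$ and $s$.
- Theorem 3 does not treat simultaneous constraints on both links when $s\ge\max\{s_1,s_2\}$.

## Appendix A: Preliminary Lemmas and Proof of Proposition 1

For a random variable $A$ with $I(X^n;A)<\infty$, put $\Pi(A)=\exp\{2I(X^n;A)/n\}$.

**Lemma 1.** Let $Y^n$ be $X^n$ plus white Gaussian noise of variance $1/t$ that is independent of $(X^n,A)$. If $J$ is a finite-valued function of $Y^n$, then

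$$\Pi(A,J)\le\Pi(A,Y^n)-t\,e^{-2H(J|X^n)/n}. \tag{15}$$

*Proof.* Courtade's inequality [16, Theorem 2] states that

$$e^{\frac2n[h(Y^n|A)-I(X^n;J|A)]}\ge e^{\frac2n[h(X^n|A)-I(Y^n;J|A)]}+2\pi e/t.$$

Multiply by $t\,e^{-2h(X^n|A,J)/n}$. Then use $I(Y^n;J|A)=I(X^n;J|A)+H(J|X^n)$ and $h(Y^n|A)-h(X^n|A)=\frac n2\log(2\pi e/t)-h(X^n|A,Y^n)$. ∎

We record two known consequences. Given a code, define $p_k\in[0,s_k)$ by $nr_k(p_k)=H(J_k|X^n)$. Let $W^n$ observe $X^n$ with SNR $v$, through Gaussian noise independent of the source and the agents' noises. Replacing each $J_k$ by $Y_k^n$ in turn gives a form of Oohama's bound [2]:

$$\Pi(W^n,J_{\mathcal C})\le1+v+p(\mathcal C). \tag{16}$$

Taking $J$ constant gives the conditional entropy power inequality (EPI). For a Markov chain $A-X^n-Z^n$, it reads

$$I(Z^n;A)\le n\varphi\big(I(X^n;A)/n\big). \tag{17}$$

**Lemma 2.** Let $u,y_k,p_k\ge0$ and $\rho>g(u)$ satisfy

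$$y(\mathcal C^c)+g(u+p(\mathcal C))\ge\rho\qquad(\mathcal C\subseteq\mathcal M). \tag{18}$$

Then the $p_k$ can be decreased, staying nonnegative, so that (18) still holds and $g(u+p(\mathcal M))=\rho$.

*Proof.* Among the feasible vectors below $p$, choose one with the smallest sum. If $k$ belongs to no tight set $\mathcal C$, then $p_k=0$, since otherwise it could be decreased. Some set is tight, because $p=0$ is infeasible. The left side of (18) is submodular in $\mathcal C$, so the union $\mathcal C_0$ of the tight sets is tight. Hence $g(u+p(\mathcal M))=g(u+p(\mathcal C_0))\le\rho$. ∎

**Lemma 3.** Let $T_1,\dots,T_K$ be discrete with finite entropies, and let $\mathcal I_1,\dots,\mathcal I_m$ partition $[1:K]$. Suppose $T_i$ is a function of $Y_k^b$ for $i\in\mathcal I_k$. For each $i$, choose $A_i$ to be either $T^{i-1}$ or $Z^b$. Then the rates

$$bR_k=\sum_{i\in\mathcal I_k}H(T_i|T^{i-1}),\qquad bL_k=\sum_{i\in\mathcal I_k}H(T_i|A_i)-H(T_{\mathcal I_k}|X^b) \tag{19}$$

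are achievable with the per-letter MSE of $\mathbb E[X^b|T^K]$.

*Proof.* Merging the tail of each alphabet into one symbol changes the entropies and the MSE arbitrarily little, so assume the alphabets are finite.

Over $N$ independent blocks, bin the sequence $\mathbf T_i$ at rate $H(T_i|T^{i-1})+\delta$ per block. Let $J_k$ consist of the bin indices for $i\in\mathcal I_k$. Successive Slepian–Wolf decoding has vanishing error probability. The estimates are bounded, so the MSE converges to the stated value.

The $i$th bin index has entropy at most $N(H(T_i|A_i)+\delta)$ given $\mathbf Z$, for either choice of $A_i$. By conditional independence of the agents and Fano's inequality,

$$H(\mathbf T_{\mathcal I_k}|J_k,\mathbf X)=H(\mathbf T_{\mathcal I_k}|J_{\mathcal M},\mathbf X)=o(N).$$

Thus $H(J_k|\mathbf X)=NH(T_{\mathcal I_k}|X^b)-o(N)$. The claim follows from $I(\mathbf X;J_k|\mathbf Z)=H(J_k|\mathbf Z)-H(J_k|\mathbf X)$. ∎

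**Lemma 4.** Let $\mathbf O$ be an i.i.d. block of length $b$, and let $P_{T|O}$ be a channel with $I(O;T)<\infty$. Its memoryless output $\mathbf T$ can be generated as a function of $\mathbf O$ and a seed $Q$ that is independent of all previously defined variables. Given $Q$, the output is discrete, and for every previously defined $A$,

$$H(\mathbf T|A,Q)\le bI(O;T)-I(\mathbf T;A)+o(b). \tag{20}$$

*Proof.* The strong functional representation lemma [17, Theorem 1] provides $Q$ with $H(\mathbf T|Q)\le I+\log_2(I+1)+4$ bits, where $I=I(\mathbf O;\mathbf T)$ in bits. Since $Q$ is independent of $A$, we have $I(\mathbf T;A|Q)\ge I(\mathbf T;A)$. Subtracting gives (20). ∎

When Lemma 4 is used repeatedly, $Q$ denotes the collection of all seeds, and (20) remains valid. If agent $k$ generates $\mathbf T$ from $Y_k^b$ and $Q$, then also

$$H(\mathbf T|X^b,Q)=I(\mathbf T,Q;Y_k^b|X^b)\ge I(\mathbf T;Y_k^b|X^b). \tag{21}$$

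We may apply Lemma 3 for each value of $Q$ and average, because the quadratic region is closed and convex. Thus (19) remains achievable with every entropy conditioned on $Q$, and no shared randomness is needed.

*Proof of Proposition 1.* Order $V_1,U_1,V_2,U_2$ with $V_k$ before $U_k$. Use Lemma 4 to generate $V_k$ from $Y_k$, and $U_k$ from $(Y_k,V_k)$. The layer $U_k$ is omitted if it equals $V_k$. Let $i(T)$ be the mutual information between $X$ and layer $T$ given its predecessors.

Apply Lemma 3 with $A_i=Z^b$ for the layers $V_k$ only. By (20) and (21), we achieve

$$R_k=I(Y_k;U_k|X)+i(V_k)+i(U_k),\qquad L_k=I(X;V_k|Z)+i(U_k).$$

Given $\lambda_k,\mu_k\ge0$, assign weight $\lambda_k$ to $V_k$ and weight $\lambda_k+\mu_k$ to $U_k$, and order the layers by increasing weight. For every $t\ge0$, the resulting point meets (6) with equality for $\mathcal A_t=\{k:t<\lambda_k\}$ and $\mathcal B_t=\{k:\lambda_k\le t<\lambda_k+\mu_k\}$. Since

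$$\sum_k(\lambda_kR_k+\mu_kL_k)=\int_0^\infty[R(\mathcal A_t)+L(\mathcal B_t)]\,dt,$$

that point minimizes the weighted sum over (6). Time sharing therefore achieves the whole polyhedron. ∎

## Appendix B: Proof of Proposition 2

The case $u=0$ is trivial. Let $\mathcal K$ be the closure of the set of vectors of rates, leakages, and MSE that bound from above the normalized quantities of some code as in (13). Concatenating codes on disjoint blocks shows that $\mathcal K$ is convex. By truncation, countable alphabets with finite entropies are allowed.

*i) Construction of the Layers:* Take $0=u_0<\dots<u_K=u$ and put $v_i=1/(1+u_i)$. Write

$$X=E_1+\dots+E_K+E_{K+1},$$

with independent centered Gaussian summands, where $\operatorname{Var}E_i=v_{i-1}-v_i$ for $i\le K$ and $\operatorname{Var}E_{K+1}=v_K$. With $S_i=E_1+\dots+E_i$, define the dirty-paper variables

$$T_i=E_i+\alpha_iS_{i-1},\qquad\alpha_i=\frac{v_{i-1}-v_i}{v_{i-1}+1/s}.$$

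The vectors $T^i$ and $E^i$ determine each other. Hence $\operatorname{Var}(X|T^i)=1/(1+u_i)$ and $\operatorname{Var}(X|T^i,Z)=1/(1+u_i+s)$.

The variable $T_i-\alpha_iZ=E_i-\alpha_i(Z-S_{i-1})$ is uncorrelated with $Z-S_{i-1}$ and with $E^{i-1}$. It is therefore independent of $(Z,T^{i-1})$, so $I(T_i;T^{i-1}|Z)=0$. With $O_i=(X,T^{i-1})$, we obtain

$$I(T_i;O_i)-I(T_i;T^{i-1})=I(T_i;X|T^{i-1})=g(u_i)-g(u_{i-1}),$$

$$I(T_i;O_i)-I(T_i;Z)=I(T_i;X|T^{i-1},Z)=\ell(u_i)-\ell(u_{i-1}).$$

Generate the blocks of $T_i$ from those of $O_i$ successively by Lemma 4. For each value of $Q$, all layers are functions of $X^b$. Average over $Q$, use (20), and let $b\to\infty$. For any assignment of the layers to the agents, $\mathcal K$ then contains the vector with MSE $1/(1+u)$ and

$$R_k=\sum_{i\in\mathcal I_k}[g(u_i)-g(u_{i-1})],\qquad L_k=\sum_{i\in\mathcal I_k}[\ell(u_i)-\ell(u_{i-1})]. \tag{22}$$

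*ii) Assignment of the Layers:* Let $\theta(w)=\ell'(w)/g'(w)=(1+w)/(1+s+w)$, which is strictly increasing. Fix $\lambda_k,\mu_k\ge0$ and put $c(R,L)=\min_k(\lambda_kR+\mu_kL)$.

Assign each level $w\in[0,u]$ to an agent that minimizes $\lambda_k+\mu_k\theta(w)$. This needs at most $m$ intervals, and the weighted sum of the rates (22) equals $\int_0^uc(1,\theta(w))\,dg(w)$. By the separating hyperplane theorem, it suffices to prove

$$\sum_kc(R'_k,L'_k)\ge\int_0^uc(1,\theta(w))\,dg(w). \tag{23}$$

The function $c(1,\cdot)$ is nonnegative, nondecreasing, concave, and piecewise linear. Thus $c$ is a nonnegative combination of $R$, $L$, and functions $\min\{L,tR\}$ with $t>0$. We check (23) for each of these.

For $R$ and $L$, it is the hypothesis with $\mathcal B=\emptyset$ and $\mathcal B=\mathcal M$. For $\min\{L,tR\}$, let $\mathcal B=\{k:L'_k\le tR'_k\}$, and define $w_0$ by $g(w_0)=\min\{g(u),f(L'(\mathcal B))\}$. The hypothesis gives

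$$L'(\mathcal B)+tR'(\mathcal B^c)\ge\ell(w_0)+t[g(u)-g(w_0)]\ge\int_0^u\min\{\theta(w),t\}\,dg(w).$$

This proves (23). ∎

## Appendix C: Proof of Theorem 1 and Corollary 1

### A. Converse Part

Fix $\delta>0$, let $P\in\mathcal R$, and take a code that meets the constraints of $P^\delta$ without slack. Define $v>s$ by $1-s/v=e^{-2\delta}$. Realize $Z^n$ as $W^n$ plus independent Gaussian noise, where $W^n$ observes $X^n$ with SNR $v$. Let $p_k$ be as in (16), and define

$$\begin{aligned}nx_k&=I(J_k;W^n|J^{k-1}),\qquad ny_k=I(J_k;X^n|W^n,J^{k-1}),\\ nz_k^\circ&=H(J_k|J^{k-1})-H(J_k|Z^n).\end{aligned} \tag{24}$$

Conditional independence gives $H(J_k|J^{k-1})=n[r_k(p_k)+x_k+y_k]$. Therefore,

$$R_k+\delta\ge r_k(p_k)+x_k+y_k,\qquad L_k+\delta\ge x_k+y_k-z_k^\circ.$$

Moreover, $x(\mathcal M)+y(\mathcal M)=I(X^n;J_{\mathcal M})/n\ge\rho(D)-\delta$.

*i) Analysis of the Coarse Information:* Fix $\mathcal B$, and let $n\Delta=H(J_{\mathcal B})-\sum_{k\in\mathcal B}H(J_k|J^{k-1})\ge0$. We have $\sum_{k\in\mathcal B}H(J_k|Z^n)\ge H(J_{\mathcal B}|Z^n)$ and $\sum_{k\in\mathcal B}H(J_k|W^n,J^{k-1})\le H(J_{\mathcal B}|W^n)$. It follows that

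$$z^\circ(\mathcal B)\le\tfrac1nI(J_{\mathcal B};Z^n)-\Delta,\qquad x(\mathcal B)\ge\tfrac1nI(J_{\mathcal B};W^n)-\Delta. \tag{25}$$

Write $a=I(J_{\mathcal B};W^n)/n$. The conditional EPI for $J_{\mathcal B}-W^n-Z^n$ gives

$$e^{-2I(J_{\mathcal B};Z^n)/n}\ge\frac{(1+1/v)e^{-2a}+1/s-1/v}{1+1/s}\ge(1-s/v)\,e^{-2\varphi(a)}.$$

Combining this with (25) and $\varphi'<1$ yields

$$z^\circ(\mathcal B)\le\varphi(x(\mathcal B)+\Delta)+\delta-\Delta\le\varphi(x(\mathcal B))+\delta.$$

Put $z_k=(z_k^\circ-\delta)^+$. Applying the last bound to $\{k\in\mathcal B:z_k>0\}$ proves (9).

*ii) Analysis of the Fine Information:* Since $ny_k=H(J_k|W^n,J^{k-1})-H(J_k|X^n)$, and conditioning reduces entropy,

$$y(\mathcal C^c)\ge\tfrac1nI(X^n;J_{\mathcal C^c}|W^n,J_{\mathcal C})\ge\rho(D)-\delta-g(v+p(\mathcal C)).$$

The second inequality uses (3) and (16).

To remove $v$, set $p'_k=p_k+(1-e^{-2\delta})(s_k-p_k)$. Then $r_k(p'_k)=r_k(p_k)+\delta$ and $p'_k\ge\max\{p_k,(1-e^{-2\delta})s_k\}$. If $\min_ks_k$ exceeds a constant depending only on $s$ and $\delta$, then $g(v+p(\mathcal C))\le g(p'(\mathcal C))+\delta$ for every nonempty $\mathcal C$. The parameters $(p',x,y,z)$ show that $P^{2\delta}\in\mathcal R_{\rm DP}$.

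### B. Achievability Part

*i) A Two-Stage Code:* Fix $(u,R',L')$ as in Proposition 2 and $\delta>0$. We claim that there is a threshold on $\min_ks_k$, depending only on these quantities and $s$, above which the following holds. For all $p_k\in[0,s_k)$, $y_k\ge0$, and $D$ that satisfy (18) with $\rho=\rho(D)$, the tuple $P$ with distortion $D$ and

$$R_k=R'_k+r_k(p_k)+y_k,\qquad L_k=L'_k+y_k \tag{26}$$

has $P^{3\delta}\in\mathcal R$.

If $\rho(D)\le g(u)$, we may take $p=y=0$. Otherwise, Lemma 2 lets us assume $g(u+p(\mathcal M))=\rho(D)$. Then (18) places $y$ in a contra-polymatroid, so $y$ dominates a convex combination of its greedy vertices [18]. By time sharing and relabeling, it suffices to treat

$$y_k=g(u+p([1:k]))-g(u+p([1:k-1])).$$

Let $T_i=\psi_i(X^b)$ be the code of Proposition 2, and let $\hat x(T)$ be its estimate, where $T=T^K$. For $i\in\mathcal I_k$, agent $k$ computes $\tilde T_i=\psi_i(Y_k^b)$. The maps $\psi_i$ are fixed, measurable, and finite-valued. Continuity of translations in $L^1_{\rm loc}$ gives $\Pr\{\tilde T\ne T\}\to0$ as $\min_ks_k\to\infty$. Hence

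$$H(T|\tilde T),\qquad H(\tilde T|T),\qquad\sigma^2:=\tfrac1b\mathbb E\|\hat x(\tilde T)-\hat x(T)\|^2$$

all tend to zero. None of them depends on $p$, $y$, or $D$.

Repeat this code on $N$ blocks and put $n=Nb$. By Lemma 4, agent $k$ also generates $U_k^n$, which is $Y_k^n$ plus Gaussian noise and has SNR $p_k$. This layer is omitted if $p_k=0$. The estimate

$$\frac{(1+u)\hat x(\mathbf T)+\sum_{j\le k}p_jU_j^n}{1+u+p([1:k])}$$

has per-letter MSE at most $e^{2\delta}/(1+u+p([1:k]))$, because the noises $U_j^n-X^n$ are independent of each other and of $(X^n,\mathbf T)$. By (20) and the maximum entropy bound,

$$\begin{aligned}H(U_k^n|\mathbf T,U^n_{[1:k-1]},Q)&\le nr_k(p_k)+I(X^n;U_k^n|\mathbf T,U^n_{[1:k-1]})+o(n)\\&\le n[r_k(p_k)+y_k+\delta]+o(n).\end{aligned}$$

Replacing $\mathbf T$ by $\tilde{\mathbf T}$ on the left adds at most $NH(T|\tilde T)$. By (21), $H(U_k^n|X^n,Q)\ge nr_k(p_k)$.

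Apply Lemma 3 to the layers $\tilde{\mathbf T}_1,\dots,\tilde{\mathbf T}_K,U_1^n,\dots,U_m^n$, with $A_i=Z^n$ for the first $K$ layers only. Let $N\to\infty$ with the SNRs fixed. The rates exceed (26) by at most $2\delta$ plus a term that vanishes as $\min_ks_k\to\infty$.

Replacing $\mathbf T$ by $\tilde{\mathbf T}$ in the final estimate changes its root MSE by at most

$$\frac{(1+u)\sigma}{1+u+p(\mathcal M)}\le\frac{\sigma\sqrt{1+u}}{\sqrt{1+u+p(\mathcal M)}}.$$

The MSE is thus at most $(e^\delta+\sigma\sqrt{1+u})^2e^{-2\rho(D)}$. This proves the claim.

*ii) Uniformity:* Let $P\in\mathcal R_{\rm DP}$ have parameters $(p,x,y,z)$. Choose a multiple $\Lambda$ of $\delta$ with $\varphi(\Lambda)\ge\sup\varphi-\delta$. Round $\min\{x_k,\Lambda\}$ and $(z_k-m\delta)^+$ down to multiples of $\delta$, and call the results $\tilde x_k$ and $\tilde z_k$.

For every $\mathcal B$, we have $\varphi(\tilde x(\mathcal B))\ge\varphi(x(\mathcal B))-m\delta$. Applying (9) to $\{k\in\mathcal B:\tilde z_k>0\}$ then gives $\tilde z(\mathcal B)\le\varphi(\tilde x(\mathcal B))$. Define

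$$g(u)=\tilde x(\mathcal M),\qquad R'=\tilde x,\qquad L'=\tilde x-\tilde z,\qquad\tilde y=y+x-\tilde x.$$

Since $f(L'(\mathcal B))\ge\tilde x(\mathcal B)$, the hypothesis of Proposition 2 holds. By (10) and (11), $(u,\tilde y,p)$ satisfies (18). Step i) and $\tilde z_k\ge z_k-(m+1)\delta$ give $P^{(m+4)\delta}\in\mathcal R$ at high SNR.

Only finitely many pairs $(\tilde x,\tilde z)$ can occur, so one threshold serves all $P$. Taking $\delta=\varepsilon/(m+4)$ proves Theorem 1. ∎

### C. Proof of Corollary 1

Conditional independence gives $I(X^n;J_{\mathcal B}|Z^n)\le\sum_{k\in\mathcal B}I(X^n;J_k|Z^n)$. By (17), $I(X^n;J_{\mathcal B})\le nf(I(X^n;J_{\mathcal B}|Z^n)/n)$. Adding $H(J_{\mathcal B^c})$ and using (3) proves (12).

Achievability follows from step i) of the achievability part, with $g(u)=\max\{\rho(D),0\}$ and $p=y=0$. ∎

## Appendix D: Proof of Theorem 2

In this appendix, $X$ and $Z$ denote blocks of length $b$, and all mutual informations are divided by $b$. With $\theta$ as in Appendix B, let $a=\theta(q)$ and $c=\theta(p)$, both of which lie in $(0,1)$. Consider the continuous concave function

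$$\Phi=(L_1+L_2)+a(L_1+R_2)+(1-a)L_1-(a+c)\rho(D).$$

Its value at $P_*$ is $[\ell(q)-ag(q)]+[\ell(p)-cg(p)]$. It suffices to show that the infimum of $\Phi$ over all SNRs $s_1,s_2$ and all tuples generating $\mathcal R^{(b)}_{\rm in}$ is strictly larger.

*i) Conditions for Near Equality:* Put $U=(U_1,U_2)$. For such a tuple, $\rho(D)\le I(X;U)$, and (6) implies

$$\begin{aligned}L_1+L_2&\ge I(X;U|Z)+I(V_1;V_2|Z)+I(Z;U|V_1,V_2),\\ L_1+R_2&\ge I(X;V_1|Z)+I(X;U)-I(X;V_1),\\ L_1&\ge I(X;V_1|Z).\end{aligned}$$

With $\Psi_t(A)=(1-t)I(X;A)-I(Z;A)$, these give

$$\Phi\ge\Psi_a(V_1)+\Psi_c(U)+I(V_1;V_2|Z)+I(Z;U|V_1,V_2). \tag{27}$$

By (17), $\Psi_t(A)\ge(1-t)x-\varphi(x)$ at $x=I(X;A)$. For $t=\theta(w)$, this function of $x$ tends to infinity and has the unique minimizer $g(w)$, with value $\ell(w)-tg(w)$. Hence $\Phi\ge\Phi(P_*)$.

Suppose $\Phi\to\Phi(P_*)$ along a sequence. Then each term of (27) approaches its minimum, so

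$$I(X;V_1)\to g(q),\qquad I(Z;V_1)\to\varphi(g(q)),\qquad I(V_1;V_2|Z)\to0,$$

and $I(Z;V_1,V_2)\to\varphi(g(p))$. Since $I(Z;V_2)\ge I(Z;V_2|V_1)-I(V_1;V_2|Z)$,

$$\liminf I(Z;V_2)\ge\varphi(g(p))-\varphi(g(q))>0. \tag{28}$$

*ii) Passage to a Limit:* Let $\xi_k$ be the conditional law of $X$ given $V_k$. It is a sufficient statistic with values in the Polish space of probability measures on $\mathbb R^b$. Its mean is a fixed Gaussian law, so its distributions are tight.

Along a subsequence, $(X,Z,\xi_1,\xi_2)$ converges in distribution. We keep this notation for the limit. In the limit, $Z-X$ is independent of $(X,\xi_1,\xi_2)$. Testing against bounded continuous functions shows that $\xi_k$ is still the conditional law of $X$ given $\xi_k$.

Mutual information is lower semicontinuous under weak convergence. This applies to $I(Z;\xi_k)$. It also applies to $I(X;Z|\xi_k)$, which is the expectation of a nonnegative lower semicontinuous function of $\xi_k$. Their sum is constant, so $I(Z;\xi_k)$ converges to its value in the limit. Lower semicontinuity further gives

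$$I(\xi_1;X,\xi_2)\le g(q),\qquad I(\xi_1;Z,\xi_2)\le I(\xi_1;Z)=\varphi(g(q)).$$

By (17), $I(X;\xi_1)\ge g(q)$. Therefore,

$$I(\xi_1;\xi_2|X)=I(\xi_1;\xi_2|Z)=0, \tag{29}$$

and $\xi_1$ attains equality in (17).

*iii) Contradiction:* The conditional EPI follows from the EPI for each value of $\xi_1$ and Jensen's inequality for a strictly convex function of the entropy. Equality therefore forces $\xi_1$ to be almost surely Gaussian with covariance $(1+q)^{-1}I_b$.

Let $M$ be its mean. Then $X-M$ is Gaussian and independent of $M$, so $M$ is Gaussian, as characteristic functions show. Consequently, $(1+1/q)M=X+N$, with Gaussian $N$ independent of $X$. Since $I(\xi_1;\xi_2|X)=0$, the noise $N$ is independent of $(X,Z,\xi_2)$.

By (29), $X+N$ has the same conditional law given $(Z,\xi_2)$ as given $Z$. Dividing the conditional characteristic functions by that of $N$ gives $I(X;\xi_2|Z)=0$. Thus

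$$I(X;\xi_2)=I(Z;\xi_2)\le\varphi(I(X;\xi_2)),$$

which forces $I(Z;\xi_2)=0$. This contradicts (28). ∎

## Appendix E: Proof of Theorem 3

### A. The Case $s\ge s_2$

Let $P\in\mathcal R$, and take a code that meets $P^\delta$. Define $p_1,p_2$ by $n\ell(p_1)=I(X^n;J_1|Z^n)$ and $nr_2(p_2)=H(J_2|X^n)$. Then $\Pi(J_1,Z^n)=1+s+p_1$, so (16) gives $p_1<s_1$ and $nr_1(p_1)\le H(J_1|X^n)$.

Lemma 1 gives $\Pi(J_k)\le1+p_k$ for $k=1,2$. Jointly with $(X^n,J_1)$, the observation $Z^n$ is equivalent to $Y_2^n$ together with an independent observation of SNR $s-s_2$. Two more applications of Lemma 1 give

$$\Pi(J_1,J_2)\le\Pi(J_1,Y_2^n)-(s_2-p_2)\le\Pi(J_1,Z^n)-s+p_2=1+p_1+p_2.$$

Hence (18) holds with $u=0$, $\rho=\rho(D)-\delta$, and $y_k=I(X^n;J_k)/n$. Also, $R_k+\delta\ge r_k(p_k)+y_k$ and $L_1+\delta\ge\ell(p_1)$.

If $\rho\le0$, replace $p$ by zero. Otherwise, decrease $p$ as in Lemma 2. With $q_1=p_1$ and $q_2=0$, the tuple $P^\delta$ satisfies the distortion constraint and every inequality of (7) that does not involve $L_2$. Letting $\delta\downarrow0$ proves $\mathcal R^{[1]}\subseteq\mathcal R^{[1]}_{\rm G}$. Proposition 1 gives the reverse inclusion.

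### B. The Case $s<s_2$

*i) A Boundary Point With Two Distinct Layers:* The function

$$\kappa(q)=\frac{s(1+q+s_2)}{s_2(1+q+s)}$$

is strictly decreasing, with values in $(0,1)$. Put $\kappa=\kappa(s_1/2)$ and $\lambda=1-\kappa$. For $\nu>2$, consider the continuous concave function

$$F=(R_1+R_2)+\kappa L_1+\lambda(L_1+R_2)-\nu\rho(D).$$

By (7), $F\ge\min\Gamma$ on $\mathcal R^{[1]}_{\rm G}$, where

$$\begin{aligned}\Gamma&=r_1(p_1)+(1+\lambda)r_2(p_2)-(\nu-2)g(p_1+p_2)+\gamma(q,p_2),\\ \gamma(q,t)&=\ell(q)-\lambda g(q)-\kappa g(q+t).\end{aligned}$$

The minimum is over $0\le q\le p_1<s_1$ and $0\le p_2<s_2$. It is attained because $r_k(p_k)\to\infty$ as $p_k\to s_k$.

A calculation gives

$$2(1+q)\,\partial_q\gamma(q,s_2)=\frac{s_2\,[\kappa-\kappa(q)]}{1+q+s_2},$$

so $s_1/2$ is the unique minimizer of $\gamma(\cdot,s_2)$. As $\nu\to\infty$, the minimizers of $\Gamma$ satisfy $p_k\to s_k$, because $r_k\ge0$ and $\gamma$ is bounded. Consequently $q\to s_1/2$. Fix a large $\nu$ and a minimizer with $0<q<p_1<s_1$ and $0<p_2<s_2$.

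Let $U_1$ be the corresponding Gaussian variable, and write

$$V=U_1+c_0G_1,\qquad U_2=Y_2+c_2G_2,$$

where $c_0,c_2>0$ give SNRs $q$ and $p_2$. The variables $G_1,G_2$ are standard normal and independent of each other and of $(X,Z,Y_1,Y_2,U_1)$. Denote this law by $\mathbb P_0$, with expectation $\mathbb E_0$ and mutual information $I_0$.

For any test channels allowed in Proposition 1, take $V_1=V$, $V_2$ constant, and the decoding order $V,U_2,U_1$. The resulting achievable point has

$$\begin{aligned}F={}&I(Y_1;U_1)+I(X;U_1)+(1+\lambda)I(Y_2;U_2)-2I(U_1;U_2)\\&-I(V;Z)+\kappa I(V;U_2)-\nu\rho(D).\end{aligned} \tag{30}$$

Under $\mathbb P_0$, this equals $\min\Gamma$. It remains to make it smaller.

*ii) The Perturbation:* Under $\mathbb P_0$, let $d=\operatorname{Var}(U_1|U_2)$, $d'=\operatorname{Var}(U_1|Y_2)$, and $\hat U=\mathbb E_0[U_1|Y_2]$. Since $c_2>0$, we have $d>d'$. Put $c_1=d/c_0$. For $\omega>0$, define $\beta=\frac14e^{-\omega^2\max\{c_0,c_1\}^2/2}$ and

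$$\begin{aligned}h_1&=\beta e^{\omega^2c_1^2/2}\sin\big(\omega(U_1-c_1G_1)\big)+a(V),\qquad a(V)=-\beta e^{\omega^2c_0^2/2}\sin(\omega V),\\ h_2&=\sin(G_2)\cos(\omega\hat U).\end{aligned}$$

Then $|a|\le\frac14$, $|h_1|\le\frac12$, and $|h_2|\le1$. Each $h_k$ has mean zero when $G_k$ alone is integrated out.

For $|\eta|\le\frac12$, let $\mathbb P$ have density $(1+h_1)(1+\eta h_2)$ with respect to $\mathbb P_0$. This changes only the channels $P_{V|U_1}$ and $P_{U_2|Y_2}$. The density is bounded above and away from zero, so the mutual informations stay finite and Proposition 1 applies.

Each $h_k$ is odd under a simultaneous change of sign of all variables. Hence, for a monomial $w$ of degree two,

$$\mathbb Ew=\mathbb E_0w+\eta\,\mathbb E_0[h_1h_2w].$$

The last term vanishes unless $w$ involves both $G_1$ and $G_2$. Thus the only second moment of $(X,Z,Y_1,Y_2,U_1,U_2,V)$ that changes is

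$$\mathbb E[VU_2]=\mathbb E_0[VU_2]+\eta c_0c_2\zeta,\qquad\zeta=\mathbb E_0[G_1h_1G_2h_2].$$

For standard normal $G$, we have $\mathbb E[G\sin(t+cG)]=ce^{-c^2/2}\cos t$. Also, $\mathbb E_0[\cos(\omega U_1)|Y_2]=e^{-\omega^2d'/2}\cos(\omega\hat U)$. Therefore,

$$\zeta=-\beta\omega(c_0+c_1)\,e^{-1/2}\,e^{-\omega^2d'/2}\,\mathbb E_0\cos^2(\omega\hat U),\qquad\mathbb E_0\cos^2(\omega\hat U)\ge\tfrac12. \tag{31}$$

*iii) Analysis of the Information Terms:* The first two terms of (30) are unchanged. The MSE of the linear estimate of $X$ from $(U_1,U_2)$ is unchanged, so we keep the same $D$. The terms $I(U_1;U_2)$ and $I(V;Z)$ cannot decrease, because $U_1$ and $Z$ remain Gaussian and their linear estimation errors are unchanged.

Mutual information is at most the relative entropy from the joint law to any product law, and relative entropy is at most the $\chi^2$-divergence. The information density of a centered Gaussian pair is a constant plus a quadratic form. These facts give

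$$I(Y_2;U_2)\le I_0(Y_2;U_2)+\eta^2.$$

We now bound $I(V;U_2)$. Under $\mathbb P_0$, the conditional covariance of $U_1-c_1G_1$ and $V$ given $U_2$ is $d-c_0c_1=0$. So $U_1-c_1G_1$ has conditional variance $d+c_1^2$ given $(V,U_2)$, and

$$\big|\mathbb E_0[h_1|V,U_2]-a(V)\big|\le\tau:=\beta e^{-\omega^2d/2}. \tag{32}$$

The density of $(V,U_2)$ under $\mathbb P$, relative to $\mathbb P_0$, therefore differs from $1+a(V)$ by at most $\tau+\frac32|\eta|$.

Compare with the product law $(1+a(V))\,\mathbb P_{0,V}\times\mathbb P_{0,U_2}$, which is a probability law because $a$ is odd. With $\imath_0$ the information density of $(V,U_2)$ under $\mathbb P_0$,

$$\begin{aligned}I(V;U_2)&\le\mathbb E\,\imath_0(V,U_2)+\tfrac43\big(\tau+\tfrac32|\eta|\big)^2\\&\le I_0(V;U_2)+C\zeta\eta+3\tau^2+6\eta^2.\end{aligned}$$

Here $C>0$ is $c_0c_2$ times the coefficient of $VU_2$ in $\imath_0$. It does not depend on $\omega$ or $\eta$.

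Substituting these bounds into (30) gives

$$F-\min\Gamma\le\kappa C\zeta\eta+8\eta^2+3\tau^2.$$

Choose $\eta=-\kappa C\zeta/16$, which tends to zero as $\omega\to\infty$. Then

$$F-\min\Gamma\le-\frac{\kappa^2C^2\zeta^2}{32}+3\tau^2.$$

By (31) and (32), $|\zeta|/\tau$ is at least a positive constant times $\omega e^{\omega^2(d-d')/2}$, which tends to infinity. For large $\omega$, the achievable point thus has $F<\min\Gamma$ and lies outside $\mathcal R^{[1]}_{\rm G}$. ∎
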